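\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cP}{\mathcal P}
\newcommand{\dd}{\mathrm d}
\newcommand{\id}{\mathrm{Id}}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title{Sliding Hopf bifurcation via Stokes' theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, the sliding Hopf bifurcation theorem of Hooton, Balanov, Krawcewicz and Rachinskii is proved without equivariant degree theory, which is replaced by one application of Stokes' theorem. The theorem yields a branch of periodic solutions for a continuous family of vector fields with an invertible linearization, provided that a non-zero net number of eigenvalues cross the imaginary axis and the crossing points are enclosed by non-resonant curves at positive frequencies. As in the original proof, the periods along the branch need not be minimal, and the eigenvalues must avoid the closed lateral boundary of the region in which they are counted. Two examples show that neither of these two provisos can be dropped.
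\end{abstract}

\section{Introduction}

{\bf Subject and goal.}
Oscillations are often born when an equilibrium changes its stability. Consider the family
\begin{equation}\label{eq:sys}
\dot x=f(\alpha,x),\qquad \alpha\in I=[\alpha_-,\alpha_+],\quad x\in\R^d,
\end{equation}
with $f(\alpha,0)=0$. Hopf \cite{Hopf} found small periodic solutions when $f$ is analytic and a single simple pair of eigenvalues of $D_xf(\alpha,0)$ crosses the imaginary axis transversally. If the coefficients of a model are only known to lie in some intervals, transversality cannot be checked. An eigenvalue may then \emph{slide} along the axis and pass through resonances with other eigenvalues.

Hooton, Balanov, Krawcewicz and Rachinskii \cite[Theorem 3.2]{HBKR} proved a bifurcation theorem which allows for this. They assume that $f$ is continuous and has an invertible linearization at zero, uniformly in $\alpha$, that a crossing number is non-zero, and that the crossing points lie in discs of the parameter--frequency plane with non-resonant boundaries. Our goal is a short, self-contained proof of this theorem.

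We prove it in the sense in which it is proved in \cite{HBKR}: periods need not be minimal, the lateral boundary of the region used to count eigenvalues includes its edges, and the discs lie at positive frequencies (see Remark \ref{rem:reading}). The wording in \cite{HBKR} is broader on these three points. On each of the first two, a literal reading makes the statement false.

\medskip
{\bf Method.}
The topological approach to Hopf bifurcation goes back to Alexander and Yorke \cite{AY}, who treated odd crossing numbers by framed bordism. Chow, Mallet-Paret and Yorke \cite{CMY} reached all non-zero crossing numbers with the Fuller index. Ize \cite{Ize}, whose work is the closest to ours, recovered their result from an obstruction on a complex projective space, computed with the help of Bott periodicity. The ordinary degree suffices under a non-resonance assumption \cite{KK}. The non-equivariant two-parameter invariant, recently revisited in \cite{SW}, takes values in $\mathbb Z_2$ once the critical subspace has real dimension above two. The proof in \cite{HBKR} and its extension in \cite{HBR} use the $S^1$-degree \cite{AED,IV}. They rely on the construction of this degree, its extension to compact fields, a product formula and a computational formula \cite[Theorems 6.8 and 4.23]{AED}.

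Our argument is modelled on the familiar proof, by Stokes' theorem, that a ball does not retract onto its boundary. If there is no branch, then a Fourier truncation of \eqref{eq:sys} produces a compact manifold with two equivariant maps to a sphere. These maps define an explicit closed form. For a suitable normalization of the period, this form has constant sign on the boundary and does not vanish identically there, which is impossible. Besides the theorems of Sard and Stokes, the topological input consists of three textbook facts listed in the Appendix. No index of periodic orbits is constructed, and orbits of different isotropy types are never treated separately.

Several ingredients are borrowed. The separation argument follows Rabinowitz \cite{Rab}. The auxiliary scalar equation, the reduction to a diagonal loop and the passage to a submultiple of the period are standard devices of Ize's approach \cite{Ize,IV}. The crossing formula of Lemma \ref{lem:cross} appears in \cite[Section 5.1]{HBKR}, and Proposition \ref{prop:zero} also follows from the $S^1$-degree formulas just mentioned; both are proved here directly. The differential form is a transgression form of Chern--Simons type. It occurs in an identity of Abbondandolo recorded by Geiges \cite[Lemma 1.1]{Gei}, who also points to a similar argument of Croke and Kleiner \cite{CK}; there it serves to compare volumes. Our contribution is to use this form in place of the $S^1$-degree. We know of no earlier proof of a Hopf bifurcation theorem along these lines.

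Section \ref{sec:prelim} fixes the terminology and Section \ref{sec:results} states the results. The two counterexamples to the literal reading are in Section \ref{sec:examples}. The whole proof of the main theorem occupies Section \ref{sec:proof}, and the corollaries are derived in Section \ref{sec:rest}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Hopf bifurcation}

Let $C$ be the space of continuous $2\pi$-periodic functions $u:\R\to\R^d$ with the norm $\|u\|_\infty$. The group $S^1$ acts on $C$ isometrically by shifts of time. A solution $x$ of \eqref{eq:sys} with period $p$ is recorded as a triple $(\alpha,p,x)$. Such triples are topologized by identifying $x$ with the function $t\mapsto x(pt/2\pi)$ in $C$.

\begin{definition}\label{def:branch}
A non-empty set $\Gamma$ of non-constant periodic solutions $(\alpha,p,x)$ with $p\in[p_-,p_+]\subset(0,\infty)$ is a \emph{branch bifurcating from the trivial solution} if $\Gamma\cup\big(I\times[p_-,p_+]\times\{0\}\big)$ is compact and connected.
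\end{definition}

This is \cite[Definition 2.1]{HBKR}, except that $p$ is not required to be the minimal period.

\subsection{Characteristic roots}

Put $A(\alpha)=D_xf(\alpha,0)$ and
\[
\Lambda(\alpha,\beta,\tau)=\det\big((\tau+i\beta)\id-A(\alpha)\big),\qquad
\Lambda_0(\alpha,\beta)=\Lambda(\alpha,\beta,0).
\]
The purely imaginary eigenvalues are described by the set
\[
R=\{(\alpha,\beta)\in I\times(0,\infty):\ \Lambda_0(\alpha,\beta)=0\}.
\]
Let $Y=I\times\R\times[0,\infty)$ and $\Pi=(\alpha_-,\alpha_+)\times(0,\infty)$. For $\cP\subset Y$, put $\cP_0=\{(\alpha,\beta):(\alpha,\beta,0)\in\cP\}$. Denote by $\mathfrak t_\pm$ the number of eigenvalues $\tau+i\beta$ of $A(\alpha_\pm)$ with $(\alpha_\pm,\beta,\tau)\in\cP$, counted with algebraic multiplicity.

\section{Main results}\label{sec:results}

\subsection{Abstract result}

We keep the labels that the hypotheses have in \cite{HBKR}.

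\begin{description}
\item[(P0)] The map $f:I\times\R^d\to\R^d$ is continuous.
\item[(P1)] The matrix $A(\alpha)$ exists and is continuous in $\alpha$, and $f(\alpha,x)-A(\alpha)x=o(|x|)$ as $x\to0$, uniformly in $\alpha$.
\item[(P2)] $f(\alpha,0)=0$ on $I$.
\item[(P3)] $\det A(\alpha)\ne0$ on $I$.
\item[(P4)] There is a compact set $\cP\subset Y$, symmetric under $\beta\mapsto-\beta$, such that $\Lambda$ has no zeros on the boundary of $\cP$ relative to $Y$, and $\mathfrak t_-\neq\mathfrak t_+$.
\item[(P5)] There are finitely many disjoint sets $\cD_k\subset I\times(0,\infty)$, each homeomorphic to a closed disc, such that $R\cap\bigcup_k\cD_k=R\cap\cP_0$, and $\Lambda_0(\alpha,l\beta)\ne0$ for all $(\alpha,\beta)\in\partial\cD_k$ and all integers $l\ge1$.
\end{description}

\begin{remark}\label{rem:reading}
In \cite{HBKR}, the set $\cP$ is also required to be a topological ball, which we do not need. Our formulation makes explicit three conventions of the proof given there.

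(a) That proof produces a connected set of solutions of the period-normalized problem, with no control of minimality. Minimality cannot be required in general (Example \ref{ex:period}), and it is absent from the later \cite[Definition 3.1]{HBR}. Corollary \ref{cor:period} gives a condition under which it holds.

(b) For a ball $\cP$, the relative boundary is the \emph{closure} of the lateral surface $\partial\cP\setminus\partial Y$. The printed condition mentions only this surface. Its edges must be free of zeros too, for the degrees on the faces in \cite[Section 5.1]{HBKR} to be defined. Otherwise the theorem fails (Example \ref{ex:edge}).

(c) The variable $\beta$ is the frequency $2\pi/p$, and the operator used in \cite{HBKR} contains $1/\beta$. Accordingly, the discs and the roots they enclose are taken in $\{\beta>0\}$. Discs touching $\{\beta=0\}$ are treated neither there nor here.
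\end{remark}

\begin{theorem}[{\cite[Theorem 3.2]{HBKR}}]\label{thm:main}
Under conditions {\bf (P0)--(P5)}, system \eqref{eq:sys} has a branch bifurcating from the trivial solution in the sense of Definition \ref{def:branch}.
\end{theorem}

We deduce it from a more precise statement about a single disc.

\begin{theorem}\label{thm:disc}
Assume {\bf (P0)--(P3)}. Let $\cD\subset I\times(0,\infty)$ be homeomorphic to a closed disc. Suppose that $\Lambda_0(\alpha,l\beta)\neq0$ on $\partial\cD$ for all integers $l\geq1$, and that $\Lambda_0$ has non-zero winding number along $\partial\cD$. Then, for every sufficiently small $r>0$, there is a branch $\Gamma$ bifurcating from the trivial solution whose members satisfy $(\alpha,2\pi/p)\in\cD$ and whose amplitudes $\|x\|_\infty$ fill $(0,r]$.
\end{theorem}

\subsection{Corollaries}

\begin{corollary}\label{cor:period}
In Theorem \ref{thm:disc}, let $j_0$ be the largest integer $l$ such that $\Lambda_0(\alpha,l\beta)$ vanishes somewhere in $\cD$. If $r$ is small enough, then each member of $\Gamma$ has minimal period $p/j$ for some $j\le j_0$. In particular, all periods are minimal if $j_0=1$.
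\end{corollary}

Put $S=\{(\alpha,\beta/l):(\alpha,\beta)\in R,\ l=2,3,\dots\}$. The next statement is \cite[Theorem 3.5(a,b,c)]{HBKR}.

\begin{corollary}\label{cor:hyp}
Assume {\bf (P0)--(P3)}. Let $A(\alpha_-)$ and $A(\alpha_+)$ be hyperbolic, with unstable subspaces of different dimensions. Then \eqref{eq:sys} has a branch bifurcating from the trivial solution in each of the following cases:
\begin{itemize}
\item[(a)] $R$ is covered by finitely many disjoint closed topological discs $\cD_k\subset I\times(0,\infty)$ whose boundaries miss $S$;
\item[(b)] $R\cap S=\emptyset$;
\item[(c)] each $A(\alpha)$ has at most one pair of purely imaginary eigenvalues.
\end{itemize}
\end{corollary}

The result on interval systems, \cite[Theorem 3.7]{HBKR}, is this corollary applied to each member of the interval family.

\section{Examples}\label{sec:examples}

In both examples $I=[-1,1]$ and $f$ is smooth. They are not used in the proofs.

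\begin{example}[Periods cannot be required to be minimal]\label{ex:period}
Take a smooth function $\psi\ge0$ on $I$ whose zeros are exactly $0,1,\frac12,\frac13,\dots$, and put $q(\alpha,s)=(\alpha^2-s^2)^2+\psi(\alpha)$. Consider in $\C^2$ the system
\[
\begin{aligned}
\dot z_1&=iz_1+g_1, &\qquad g_1&=\alpha z_1-\bar z_1z_2,\\
\dot z_2&=2iz_2+g_2, &\qquad g_2&=q(\alpha,|z_2|)z_2-z_1^2 .
\end{aligned}
\]
The eigenvalues at zero are $\alpha\pm i$ and $\alpha^4+\psi(\alpha)\pm2i$. Conditions {\bf (P0)--(P5)} hold with $\cP=I\times[-\frac32,\frac32]\times[0,2]$ and $\cD_1=I\times[\frac34,\frac32]$. The function
\[
H=\alpha|z_1|^2-\mathrm{Re}(\bar z_1^2z_2)+\int_0^{|z_2|}q(\alpha,s)s\,\dd s
\]
satisfies $\dot H=2|g_1|^2+|g_2|^2$. Hence every periodic solution has $g_1=g_2=0$ and is of the form $(e^{it}z_1,e^{2it}z_2)$. If $z_1\neq0$, these equations give $z_2=\alpha z_1^2/|z_1|^2$ and $|z_1|^2=\alpha\psi(\alpha)$. If $z_1=0\neq z_2$, they give $|z_2|=|\alpha|$ and $\psi(\alpha)=0$. Thus every non-zero periodic solution has $|z_2|=\alpha>0$. Its minimal period is $\pi$ if $1/\alpha$ is an integer, and $2\pi$ otherwise.

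Suppose that all periods on some branch $\Gamma$ were minimal. By connectedness, $|z_2|=\alpha$ takes on $\Gamma$ all values in some interval $(0,\alpha_1]$. Fix an integer $k>1/\alpha_1$ and let $\alpha\to1/k$, $\alpha\ne1/k$. By compactness, $\Gamma$ has a member with $\alpha=1/k$ and $p=2\pi$. Its minimal period is $\pi$, a contradiction.
\end{example}

\begin{example}[The edges of $\cP$ matter]\label{ex:edge}
The equation $\dot z=\big(\alpha^2+i(2+\alpha)+|z|^2\big)z$ in $\C$ has no non-zero periodic solutions, since $|z|$ increases strictly. Take $\cP=I\times[-2,2]\times[0,2]$ and $\cD_1=I\times[\frac32,\frac52]$. Then {\bf (P0)--(P3)} and {\bf (P5)} hold, $\mathfrak t_-=2$, $\mathfrak t_+=0$, and $\Lambda\ne0$ on $\partial\cP\setminus\partial Y$. The roots leave $\cP$ through the edge points $(0,\pm2,0)$.
\end{example}

\section{Proof of Theorems \ref{thm:main} and \ref{thm:disc}}\label{sec:proof}

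\subsection{Reduction to one disc}

\begin{lemma}\label{lem:cross}
Assume {\bf (P0)--(P4)}. If $O\subset\Pi$ is a bounded open set with $R\cap O=R\cap\cP_0$, then $2\deg(\Lambda_0,O)=\mathfrak t_--\mathfrak t_+$.
\end{lemma}

\begin{proof}
By {\bf (P3)}, the symmetry of $\cP$ and the inclusion $O\subset\Pi$, no zero of $\Lambda_0$ in $\cP_0$ has $\beta=0$ or $\alpha=\alpha_\pm$. For $s\in I$, bend the half-plane $\{(\sigma,\beta):\sigma>\alpha_-\}$ along the line $\sigma=s$ by the map
\[
\phi_s(\sigma,\beta)=\big(\min\{\sigma,s\},\ \beta,\ \max\{\sigma-s,0\}\big)\in Y.
\]
Let $U_s$ be the preimage of the relative interior of $\cP$. There are no zeros of $\Lambda$ on the relative boundary of $\cP$ or at points $(\alpha_-,\beta,0)\in\cP$. So the zeros of $\Lambda\circ\phi_s$ in $U_s$, $s\in I$, form a compact subset of $I\times\R^2$, and $\deg(\Lambda\circ\phi_s,U_s)$ is independent of $s$ by {\bf (A1)}.

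For $\sigma>s$, the map $\Lambda\circ\phi_s$ is the characteristic polynomial of $A(s)$ evaluated at $\sigma-s+i\beta$. For $\sigma<s$, it is $\Lambda_0$. Hence the degree equals $\mathfrak t_-$ at $s=\alpha_-$. At $s=\alpha_+$, the part $\sigma>s$ contributes $\mathfrak t_+$, and the part $\sigma<s$, $\beta>0$ contributes $\deg(\Lambda_0,O)$. The part $\sigma<s$, $\beta<0$ also contributes $\deg(\Lambda_0,O)$, because $\Lambda_0(\alpha,-\beta)=\overline{\Lambda_0(\alpha,\beta)}$ and the signs of the two reflections cancel.
\end{proof}

Under {\bf (P5)}, the lemma applies to $O=\bigcup_k\inte\cD_k$. Since $\mathfrak t_-\ne\mathfrak t_+$, the winding number of $\Lambda_0$ along some $\partial\cD_k$ is non-zero. Thus Theorem \ref{thm:main} follows from Theorem \ref{thm:disc}.

\subsection{An application of Stokes' theorem}

Let $S^1$ act on $\C^N$ by $z\mapsto(e^{il_1\varphi}z_1,\dots,e^{il_N\varphi}z_N)$, where the $l_j$ are positive integers. Let $\Sigma$ be the unit sphere of $\C^N$.

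\begin{lemma}\label{lem:stokes}
Let $M$ be a compact orientable $(2N+1)$-manifold with a smooth $S^1$-action, and let $a,b:M\to\Sigma$ be smooth equivariant maps. Suppose that, for some diffeomorphism $\partial M\cong S^1\times\Sigma$ and some integer $w$,
\[
a(e^{it},z)=z,\qquad b(e^{it},z)=(e^{iwt}z_1,z_2,\dots,z_N).
\]
Then $w=0$.
\end{lemma}

\begin{proof}
Consider the invariant form $\theta=\sum_jl_j^{-1}\,\mathrm{Im}(\bar z_j\,\dd z_j)$. On $\C^N$, the form $(\dd\theta)^N$ is a non-zero constant multiple of the Euclidean volume form, and its contraction with the radial field is $2N\,\theta\wedge(\dd\theta)^{N-1}$. Hence $\theta\wedge(\dd\theta)^{N-1}$ is a volume form on $\Sigma$.

Put $\xi=a^*\theta$, $\eta=b^*\theta$ and
\[
\gamma=(\eta-\xi)\wedge\sum_{j=0}^{N-1}(\dd\xi)^j\wedge(\dd\eta)^{N-1-j}.
\]
Then $\dd\gamma=(\dd\eta)^N-(\dd\xi)^N=0$, since both terms are pulled back from $\Sigma$ and $\dim\Sigma<2N$. Let $X$ be the vector field generating the action on $M$. By equivariance, $\xi$ and $\eta$ are invariant and $\xi(X)=\eta(X)=1$. Cartan's formula gives $\iota_X\dd\xi=\iota_X\dd\eta=0$, and so $\iota_X\gamma=0$. Thus $\dd(\xi\wedge\gamma)=\dd\xi\wedge\gamma$ is a form of top degree annihilated by the nowhere vanishing field $X$. It is therefore zero.

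On $\partial M$ we have $\xi=\theta$ and $\eta=\theta+(w/l_1)|z_1|^2\dd t$. In particular, $\dd t\wedge\dd\eta=\dd t\wedge\dd\theta$. By Stokes' theorem,
\[
0=\int_{\partial M}\xi\wedge\gamma
=\pm\frac{Nw}{l_1}\int_{S^1\times\Sigma}|z_1|^2\,\dd t\wedge\theta\wedge(\dd\theta)^{N-1}.
\]
The last integral is non-zero, so $w=0$.
\end{proof}

\subsection{A finite-dimensional existence result}

Write the points of $E=\R^d\times\C^N$ as $u=(y,z)$. Let $D\subset\C$ be the closed unit disc, and let $S^1$ act trivially on $D$, $\R$ and $\R^d$. Let $B$ be a compact invariant neighborhood of $0$ in $E$.

\begin{proposition}\label{prop:zero}
Let $(\chi,F):D\times B\to\R\times E$ be continuous and equivariant. Assume that:
\begin{itemize}
\item[(i)] $\chi<0$ on $D\times\{0\}$ and $\chi>0$ on $D\times\partial B$;
\item[(ii)] on $\partial D\times B$, the map $F$ is homotopic, through equivariant maps having no zeros with $u\ne0$, to
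\[
F_*(\lambda,y,z)=(A_0y,\lambda^wz_1,z_2,\dots,z_N),\qquad \det A_0\neq0,\quad w\in\mathbb Z\setminus\{0\}.
\]
\end{itemize}
Then $(\chi,F)$ has a zero.
\end{proposition}

\begin{proof}
Suppose that it has none. Put $\chi_*=|u|^2-\rho^2$, where $\rho>0$ is so small that $\{|u|\le\rho\}\subset\inte B$. The linear homotopy from $\chi$ to $\chi_*$ preserves the signs in (i). Together with (ii), it gives a homotopy without zeros from $(\chi,F)$ to $(\chi_*,F_*)$ on $\partial D\times B$. Attaching this homotopy to $D$ as a collar and rescaling the disc, we may assume that
\begin{equation}\label{eq:model}
(\chi,F)=(\chi_*,F_*)\quad\text{on }\partial D\times B.
\end{equation}
We may also assume that $(\chi,F)$ is smooth. Indeed, approximate it by a polynomial map, average over $S^1$ to restore equivariance, and interpolate with $(\chi_*,F_*)$ by a cut-off function of $\lambda$ supported near $\partial D$. This keeps \eqref{eq:model}. The change is uniformly small, so it also keeps (i) and creates no zeros.

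Write $F=(F_0,F_1)\in\R^d\times\C^N$ and $G=(\chi,F_0)$. By Sard's theorem, there is an arbitrarily small $v=(\varepsilon,v_0)\in\R\times\R^d$ which is a regular value of $G$ on both $D\times\inte B$ and $\partial D\times\inte B$. By (i), the invariant set $M=G^{-1}(v)$ misses $D\times\partial B$. As a regular level set, it is a compact orientable manifold of dimension $2N+1$. By \eqref{eq:model},
\[
\partial M=\big\{(\lambda,y,z):\ \lambda\in\partial D,\ y=A_0^{-1}v_0,\ |z|^2=\rho^2+\varepsilon-|y|^2\big\},
\]
and the map $(\lambda,z/|z|)$ identifies $\partial M$ with $S^1\times\Sigma$.

Since $(G,F_1)$ is bounded away from zero and $v$ is small, $F_1\ne0$ on $M$. Then also $z\neq0$ on $M$, because equivariance forces $F_1(\lambda,y,0)=0$. Lemma \ref{lem:stokes}, applied to $a=z/|z|$ and $b=F_1/|F_1|$, gives $w=0$. This contradicts (ii).
\end{proof}

\subsection{Proof of Theorem \ref{thm:disc}}

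Identify $\cD$ with $D$ by a homeomorphism, so that $\alpha$ and $\beta$ become continuous functions of $\lambda\in D$.

\medskip
{\it Step I: Normalization of the period.}
Let $w_l$ be the winding number of $\Lambda_0(\alpha,l\beta)$ along $\partial D$. We have $w_1\neq0$. For large $l$, this function has no zeros in $D$, so $w_l=0$. Let $m$ be the \emph{largest} index with $w_m\ne0$. We look for solutions $x(t)=u(m\beta t)$ of \eqref{eq:sys} with $u\in C$, that is,
\begin{equation}\label{eq:norm}
m\beta\dot u=f(\alpha,u).
\end{equation}
The linearization $L(\lambda)u=m\beta\dot u-A(\alpha)u$ acts on the $l$-th Fourier mode by the matrix $L_l(\lambda)=ilm\beta\,\id-A(\alpha)$. By the choice of $m$, the winding number of $\det L_l$ is non-zero for $l=1$ and zero for every $l\ge2$.

On $\partial D$, all the $L_l$ are invertible, and $L_l^{-1}\to0$ uniformly as $l\to\infty$. By Parseval's identity, there is $c>0$ such that
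\begin{equation}\label{eq:lin}
\|L(\lambda)u\|_{L^2}\ge2c\|u\|_{L^2}
\end{equation}
for all $\lambda\in\partial D$ and all continuously differentiable $u\in C$. By {\bf (P1)} and {\bf (P3)}, every small $r>0$ satisfies
\begin{equation}\label{eq:small}
|f(\alpha,x)-A(\alpha)x|\le c|x|\quad\text{and}\quad f(\alpha,x)\neq0\qquad(\alpha\in I,\ 0<|x|\le r).
\end{equation}
Fix such an $r$. Let $Z\subset D\times C$ be the set of solutions $(\lambda,u)$ of \eqref{eq:norm} with $\|u\|_\infty\le r$.

\medskip
{\it Step II: Truncation.}
For $n\ge1$, let $E_n\cong\R^d\times\C^{nd}$ be the space of trigonometric polynomials $y+\mathrm{Re}\sum_{l=1}^n\zeta_le^{ilt}$ with $y\in\R^d$ and $\zeta_l\in\C^d$. The shift by $\varphi$ multiplies $\zeta_l$ by $e^{il\varphi}$. Let $P_n$ be the $L^2$-orthogonal projection onto $E_n$. Put $B_n=\{u\in E_n:\|u\|_\infty\le r\}$ and consider the continuous equivariant map
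\[
F^n:D\times B_n\to E_n,\qquad F^n(\lambda,u)=m\beta\dot u-P_nf(\alpha,u).
\]
It satisfies condition (ii) of Proposition \ref{prop:zero}. Indeed, \eqref{eq:small} gives $\|F^n(\lambda,u)-L(\lambda)u\|_{L^2}\le c\|u\|_{L^2}$. By \eqref{eq:lin}, the linear homotopy from $F^n$ to $L$ over $\partial D$ has no zeros with $u\ne0$. The loop $L_0=-A(\alpha)$ contracts through invertible matrices by {\bf (P3)}. By {\bf (A2)}, the loop $L_1$ deforms in $GL_d(\C)$ to $\diag(\lambda^{w_m},1,\dots,1)$, and $L_2,\dots,L_n$ deform to the identity.

We also need the following compactness property:
\begin{itemize}
\item[$(*)$] if for each $n$ the pair $(\lambda_n,u_n)$ lies in $Z$ or is a zero of $F^n$, then a subsequence converges in $D\times C$ to a point of $Z$.
\end{itemize}
To see this, note that the equations bound $\dot u_n$ in $L^2$. By the Arzel\`a--Ascoli theorem, a subsequence converges to some $(\lambda,u)$. Along it, both $f(\alpha_n,u_n)$ and $P_nf(\alpha_n,u_n)$ tend to $f(\alpha,u)$ in $L^2$. Passing to the limit in the integrated equations gives \eqref{eq:norm}. In particular, $Z$ is compact.

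\medskip
{\it Step III: The branch.}
Let $K$ be the connected component of $Z$ containing $D\times\{0\}$. Suppose that $K$ misses $T=\{(\lambda,u)\in D\times C:\|u\|_\infty=r\}$. By {\bf (A3)}, some open and closed subset $Z_0\supset K$ of $Z$ misses $T$. It is invariant, since $Z$ is invariant and orbits are connected. Choose $\delta>0$ smaller than the distance from the compact set $Z_0$ to the closed set $(Z\setminus Z_0)\cup T$, and put
\[
\chi=\dist(\,\cdot\,,Z_0)-\delta .
\]
This continuous invariant function is negative on $D\times\{0\}$, positive on $T$, and has no zeros in $Z$. By Proposition \ref{prop:zero}, the map $(\chi,F^n)$ has a zero in $D\times B_n$ for every $n$. By $(*)$, it follows that $\chi$ has a zero in $Z$, a contradiction.

Thus the compact connected set $K$ contains $D\times\{0\}$ and meets $T$. By \eqref{eq:small}, its members with $u\ne0$ are non-constant. The corresponding triples $(\alpha,\,2\pi/\beta,\,u(m\beta\,\cdot))$ form the required branch, with $[p_-,p_+]$ the range of $2\pi/\beta$ on $\cD$. \qed

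\section{Proof of Corollaries \ref{cor:period} and \ref{cor:hyp}}\label{sec:rest}

\subsection{Proof of Corollary \ref{cor:period}}

For $l=0$ and $l>j_0$, the matrices $il\beta\,\id-A(\alpha)$ are invertible on all of $\cD$, and the norms of their inverses have a common bound $\kappa$. Suppose that $(\alpha,2\pi/\beta,x)\in\Gamma$ has minimal period $2\pi/(j\beta)$ with $j>j_0$. Then $u(t)=x(t/\beta)$ contains only these Fourier modes, so
\[
\|u\|_{L^2}\le\kappa\|\beta\dot u-A(\alpha)u\|_{L^2}=\kappa\|f(\alpha,u)-A(\alpha)u\|_{L^2}.
\]
For small $r$, this and {\bf (P1)} force $u=0$, a contradiction. \qed

\subsection{Proof of Corollary \ref{cor:hyp}}

Case (c) is contained in case (b). For $h>\max_I\|A(\alpha)\|$, the box $\cP=I\times[-h,h]\times[0,h]$ satisfies {\bf (P4)}, and $R\subset\cP_0$. The set $R$ is a compact subset of $\Pi$. Hence $S\subset\Pi$ is closed in $I\times(0,\infty)$, being a locally finite union of compact sets.

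Put $Q=R\cup(S\cap\bigcup_k\cD_k)$ in case (a), and $Q=R$ in case (b). In both cases, $Q\subset\Pi$ is compact and $S\setminus Q$ is closed in $\Pi$. So $Q$ has a bounded open neighborhood $O$ with smooth boundary such that $\overline O\subset\Pi$ and $\partial O\cap(R\cup S)=\emptyset$. By Lemma \ref{lem:cross}, $\deg(\Lambda_0,O)\ne0$. Therefore $\Lambda_0$ has non-zero winding number along one of the circles of $\partial O$. This circle bounds a closed disc in the convex set $\Pi$, and Theorem \ref{thm:disc} applies. \qed

\section{Appendix: three standard facts}

\noindent{\bf (A1) (Planar degree; see \cite{Llo})} The Brouwer degree $\deg(g,U)$ is defined for a bounded open set $U\subset\R^2$ and a continuous map $g:U\to\C$ with compact zero set. It is additive and depends only on $g$ near its zeros. For a complex polynomial, it counts the roots with multiplicity. If $U$ is bounded by finitely many disjoint Jordan curves, to which $g$ extends continuously without zeros, then it is the sum of the winding numbers of $g$ along these curves, oriented as the boundary. If $U\subset I\times\R^2$ is bounded and relatively open and $g:U\to\C$ is continuous with compact zero set, then the degree of $g(s,\cdot)$ on the slice $U_s$ is independent of $s\in I$.

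\medskip
\noindent{\bf (A2) (Loops of matrices; see \cite[Chapter 13]{Hall})} The group $SL_d(\C)$ is connected and simply connected. Hence a loop $\partial D\to GL_d(\C)$ whose determinant has winding number $w$ is homotopic to $\lambda\mapsto\diag(\lambda^w,1,\dots,1)$.

\medskip
\noindent{\bf (A3) (Separation; see \cite[\S47]{Kur})} If a connected component of a compact metric space misses a closed set $T$, then it lies in an open and closed subset which also misses $T$.

\end{document}
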